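\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\ee}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\X}{\mathcal X}
\newcommand{\T}{\mathcal T}
\newcommand{\En}{\mathcal E}
\newcommand{\real}{\mathbb R}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\ts}{\theta^\star}
\newcommand{\wh}{\widehat}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Minimax Regret of Linear Bandits with Slowly Mixing Noise}
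\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider linear bandits in dimension $p$ with changing decision sets, where the conditional mean of the noise given the history $d$ rounds earlier is bounded by $\phi_d$. We show that the regret over $T$ rounds is governed by $\tau_T=1+\sum_{d=1}^T\phi_d^2$. A deterministic algorithm that does not know the coefficients has regret $\tO(p\sqrt{\tau_TT})$. For $\phi_d\asymp d^{-r}$, this lowers the known exponent of $T$ from $(3+r)/(2+2r)$, which is non-trivial only for $r>1$, to the optimal value $\max(1/2,1-r)$. When the noise may depend on the arm, a second algorithm and a lower bound show that the minimax regret is $\widetilde\Theta(p\sqrt T+\sqrt p\,T^{1-r})$ for every $r>0$, once $T$ exceeds a polynomial in $p$. For arbitrary coefficients and $T\ge p^2\tau_T$, our bounds agree up to logarithms and a factor of at most $p^{1/6}$.
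\end{abstract}

\section{Introduction}

In a linear bandit \citep{abe1999,auer2002}, an agent repeatedly selects a vector in $\real^p$ and earns its inner product with an unknown parameter, corrupted by noise. When the noise is conditionally centred and sub-Gaussian, the optimal regret after $T$ rounds is $p\sqrt T$ up to logarithms \citep{abbasi2011,lattimore2020}. In applications such as advertising, however, rewards are affected by trends that fade only gradually, and so the noise is partly predictable from its past.

\citet{abeles2025} model this through \emph{mixing sub-Gaussian} noise, whose conditional mean at lag $d$ is at most $\phi_d$. Their deterministic algorithm, Mixing-LinUCB, acts on observations that are at least $d$ rounds old. Their main theorem bounds its regret by
\begin{equation}\label{eq:old}
\tO\big(dp\sqrt T+T\sqrt{dp\,\phi_d}\big)\,.
\end{equation}
Under algebraic mixing, $\phi_d\asymp d^{-r}$, their choice of delay gives $\tO(pT^{(3+r)/(2+2r)})$. This bound is vacuous for $r\le1$ and does not reach $\sqrt T$ for any finite $r$. They give no lower bound. They also ask whether the coefficients need to be known, and whether the decision sets need to be chosen obliviously.

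In this paper we determine the optimal dependence on $T$ and $\phi$ for every decay profile, up to logarithms. Theorem~\ref{thm:elim} gives a deterministic algorithm that does not know $\phi$ and has regret
\begin{equation}\label{eq:new}
\tO\big(p\sqrt{\tau_{\lceil T/p\rceil}\,T}\big)\,,\qquad\text{where }\tau_n=1+\textstyle\sum_{d=1}^n\phi_d^2\,.
\end{equation}
This is at most $\tO(p\sqrt{dT}+\sqrt p\,T\phi_d)$ for all $d$ at once, so it improves both terms of \eqref{eq:old}. It can also be much smaller than the best of these bounds: it is $\tO(p\sqrt T)$ for every $r\ge1/2$. Theorem~\ref{thm:design} sharpens the dependence on the dimension for slower mixing, and gives $\tO(\sqrt p\,T^{1-r})$ for $r<1/2$ and large $T$. Theorem~\ref{thm:lower} is a lower bound of order $\sqrt{p(p+\tau_T)T}$, up to a logarithm, which matches both rates. Finally, Proposition~\ref{prop:adaptive} shows that deterministic algorithms cannot dispense with obliviousness.

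Our upper bounds allow each arm to have its own noise. This matters for the comparison with semiparametric bandits. If a bounded disturbance is shared by all arms, an agent with private randomness can cancel it and obtain regret $\tO(p\sqrt T)$ with no mixing assumption \citep{krishnamurthy2018,kim2025}. Such cancellation is unavailable to deterministic agents, which are the ones considered by \citet{abeles2025}. It is unavailable to any agent when the noise depends on the arm. We prove our lower bound in both of these situations.

The closest result on slow mixing is due to \citet{zadorozhnyi2019}. For $K$ fixed arms and a known algebraic rate, they prove regret $\tO(\sqrt{KT}+T^{1-r})$ and a lower bound of order $T^{1-r}$ for $r<1/2$. The critical exponent $1/2$ thus appears in their work, as do the ideas of fixing a schedule at the start of each epoch and of spacing samples apart. Their results do not cover large or changing decision sets, or unknown rates. \citet{khaleghi2024} studies a linear bandit on the unit ball whose parameter mixes exponentially fast, and \citet{buyukkalayci2026} place the dependence in the contexts.

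Our two algorithms limit, in different ways, the correlation between the noise and the arms used for estimation. The first combines layered elimination \citep{auer2002,takemura2021} with the rare updates of \citet{abbasi2011}. We add a rule that caps how often each layer may sample, so that layers tuned for long memory are cheap to run. The second uses the gap-reweighted features of \citet{zhu2022} and a design from the family of \citet{kiefer1974}. This design receives information about the rewards only through a Gaussian channel. Bounding selection bias by the information passed through such a channel is an idea from adaptive data analysis \citep{russo2015}; see also \citet{neel2018}. In our setting the information is proportional to the estimation error itself, which leads to a self-bounding inequality.

\paragraph{Notation.}
We write $\mathcal B(r)$ for the closed centred Euclidean ball of radius $r$ in $\real^p$. For $A\succeq0$ we set $\|x\|_A^2=\ip x{Ax}$, and negative powers of a singular $A$ are taken on its range. The letters $c$ and $C$ denote positive absolute constants, and $\tO$ and $\widetilde\Theta$ hide logarithmic factors. Throughout, $\ell=\lceil\log_2(T+1)\rceil$, so that $T<2^\ell\le2T$.

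\section{Preliminaries on linear bandits}

An instance consists of a parameter $\ts\in\mathcal B(B)$, non-empty compact decision sets $\X_t\subseteq\mathcal B(1)$ fixed in advance, and noise variables $\ee_t(x)$ for $x\in\X_t$. In round $t$ the agent sees $\X_t$, chooses $X_t\in\X_t$, and observes
\[Y_t=\ip{\ts}{X_t}+\ee_t(X_t)\,.\]
With $X_t^\star$ a maximiser of $\ip\ts\cdot$ on $\X_t$, the regret is
\[\Reg(T)=\sum_{t=1}^TR_t\,,\qquad R_t=\ip\ts{X_t^\star-X_t}\,.\]

The noise is adapted to a filtration $(\F_t)_{t\ge0}$ with $\F_0$ trivial, and we write $\E_s=\E[\,\cdot\,|\F_s]$. The random draws of the agent, if any, are independent of $\F_T$. We call the noise \emph{common} if $\ee_t(x)$ does not depend on $x$. Common noise with a deterministic agent is the setting of \citet{abeles2025}.

Maximisers are selected measurably. If the sets are infinite and the noise is not common, we take the noise to be jointly measurable, with versions of the conditional expectations for which the assumption below holds for all arms at once.

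\section{Linear bandits with slowly mixing noise}

We impose the condition of \citet{abeles2025} on each arm.

\begin{assumption}[Mixing sub-Gaussianity]\label{ass:mix}
Let $\phi_1\ge\phi_2\ge\dots\ge0$ and $\sigma>0$. Each $\ee_t(x)$ is centred and, for all $0\le s<t$ and $\lambda\in\real$,
\[|\E_s\ee_t(x)|\le\phi_{t-s}\,,\qquad \E_s\exp\big(\lambda(\ee_t(x)-\E_s\ee_t(x))\big)\le e^{\lambda^2\sigma^2/2}\,.\]
\end{assumption}

They display the second inequality for $\lambda>0$, but their proof uses both signs. We fix the scale by assuming $B=\sigma=1$ and $\phi_1\le1$. The general case follows by dividing the rewards by $\max(B,\sigma,\phi_1)$, which multiplies the upper bounds by this factor. We set $\phi_0=1$ and define
\[\tau_n=\sum_{d=0}^n\phi_d^2\,,\qquad \nu_D=1+\sum_{d=0}^T\phi_{\max(d,D)}^2\,.\]
The quantity $\tau_n$ acts as a mixing time over $n$ rounds. The quantity $\nu_D$ measures the dependence that survives a delay of $D$ rounds, and satisfies $1\le\nu_D\le2\tau_T$.

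Algorithm~\ref{alg:elim} has layers $k=0,\dots,\ell$, where layer $k$ is tuned for a mixing time of at most $4^k$. Each round is \emph{claimed} by one layer, and $\T_k$ is the set of rounds claimed by layer $k$. Define
\[V_t^k=\Id+\sum_{j\in\T_k,\,j\le t}X_jX_j^\top\,,\qquad\wh\theta_t^k=(V_t^k)^{-1}\sum_{j\in\T_k,\,j\le t}X_jY_j\,.\]
For $\delta\in(0,1)$, let $\Gamma=p\ell+2\log\frac{\ell+1}\delta$ and $\beta_k=10\sqrt{2^k\ell^3\Gamma}$. A \emph{$k$-window} is an interval $((j-1)2^k,j2^k]$ with $j$ a positive integer.

\begin{algorithm}[!ht]
\caption{Mixing-LinElim}\label{alg:elim}
\begin{algorithmic}
\State set $s=0$
\For{$t=1,\dots,T$}
\State $A\gets\X_t$
\For{$k=\ell,\ell-1,\dots,0$}
\State write $|x|_k=\|x\|_{(V_s^k)^{-1}}$
\State $A\gets\big\{x\in A:\ip{\wh\theta_s^k}x+\beta_k|x|_k\ge\max_{y\in A}\big(\ip{\wh\theta_s^k}y-\beta_k|y|_k\big)\big\}$
\State $u_t^k=\max_{x\in A}|x|_k$
\If{$k=0$, or $u_t^k>2^{-\ell}$ and $u_t^k>2u_j^k$ for all $j\in\T_k$ in the $k$-window of $t$}
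\State play $X_t\in A$ with $|X_t|_k=u_t^k$, add $t$ to $\T_k$, and leave the inner loop
\EndIf
\EndFor
\State if $t-s=\lceil T/p\rceil$, or $\det V_t^k>2\det V_s^k$ for some $k$, set $s\gets t$
\EndFor
\end{algorithmic}
\end{algorithm}

We call the values taken by $s$ \emph{update times}. They split the rounds into \emph{epochs}. Since $u_t^k\le1$, and successive claims within a window more than double this width, layer $k$ claims at most $\ell$ rounds in each $k$-window.

Algorithm~\ref{alg:design} takes a delay $D\in\{1,\dots,T\}$ and uses the parameters
\[f=\nu_D^{-1/3}\,,\qquad\varsigma^2=3072\,p\ell^3\nu_D\,,\qquad\rho=\ell^2\sqrt{(p^2\nu_D+p\tau_T)/T}\,.\]
\emph{Block} $i$ consists of the rounds in $((i-1)D,iD]$, and for $t$ in block $i$ we set $b(t)=\max(i-2,0)D$. The algorithm keeps two estimates. The accurate one, $\wh\theta_t$, is used for exploitation. A deliberately perturbed one, $\bar\theta_t$, decides where to explore.

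\begin{algorithm}[!ht]
\caption{Mixing-LinDesign}\label{alg:design}
\begin{algorithmic}
\State set $V_0=4p\,\Id$ and $\wh\theta_0=\bar\theta_0=0$
\For{$t=1,\dots,T$}
\State let $x_t^0$ maximise $\ip{\bar\theta_{b(t)}}\cdot$ and $\wh x_t$ maximise $\ip{\wh\theta_{t-1}}\cdot$ on $\X_t$
\State $w_t(x)=\big(1+\ip{\bar\theta_{b(t)}}{x_t^0-x}/\rho\big)^{-1/2}$ and $a_t(x)=w_t(x)V_{t-1}^{-1/2}(x-x_t^0)$
\State choose a finitely supported distribution $\mu_t$ on $\X_t$ that maximises
\State \qquad $\kappa_t=\tr\Sigma_t^{1/2}$, where $\Sigma_t=\sum_x\mu_t(x)a_t(x)a_t(x)^\top$
\State $H_t=\kappa_tV_{t-1}^{1/2}\Sigma_t^{1/2}V_{t-1}^{1/2}$ and $V_t=V_{t-1}+H_t$
\State draw $x\sim\mu_t$, then $\chi\in\{-1,0,1\}$, where $1$ and $-1$ each have probability $fw_t(x)^2/2$
\State play $x$ if $\chi=1$, $x_t^0$ if $\chi=-1$, and $\wh x_t$ if $\chi=0$
\State $Z_t=\frac{2\chi\kappa_t}{fw_t(x)}V_{t-1}^{1/2}\Sigma_t^{-1/2}a_t(x)$ and $\wh\theta_t=V_t^{-1}\sum_{j\le t}Z_jY_j$
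\State draw $g_t\sim\mathcal N(0,\Id)$ and set $O_t=H_t^{1/2}\wh\theta_{t-1}+\varsigma g_t$
\State $\bar\theta_t=V_t^{-1}\sum_{j\le t}H_j^{1/2}O_j$
\EndFor
\end{algorithmic}
\end{algorithm}

We call $(x_t^0,w_t,a_t,\mu_t,H_t,V_t)$ the \emph{design} of round $t$. By induction, it is a deterministic function of the messages $O_1,\dots,O_{b(t)}$. We analyse the estimators of both algorithms in Section~\ref{sec:est} and their regret in Section~\ref{sec:regret}.

\section{Controlling the estimation error}\label{sec:est}

We begin with concentration for weights that are fixed in advance, and then treat the adaptive weights of each algorithm. The lemmas of this section are proved in the appendix.

\subsection{Weighted sums of mixing noise}

A single delay $d$ charges a bias of $\phi_d$ to every round. These biases partly cancel over longer time scales, and a dyadic decomposition captures the cancellation. The next lemma is a weighted variant of classical inequalities \citep{mcleish1975,peligrad2007}.

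\begin{lemma}\label{lem:dyadic}
Let $n\le T$, and let $\eta_1,\dots,\eta_n$ be square-integrable random vectors in a Euclidean space, adapted to $(\G_t)_{t=0}^n$. Take constants $\alpha_t,\psi_d\ge0$ and $v>0$ with
\[v\ge\ell^2\Big(\max_{1\le u\le n}\sum_{t\ge u:\,\alpha_t>0}\psi_{t-u}^2\Big)\sum_{t=1}^n\alpha_t^2\,,\]
and set $S=\sum_t(\eta_t-\E[\eta_t|\G_0])$.
\begin{enumerate}
\item[(i)] If $\E\|\E[\eta_t|\G_u]\|^2\le\alpha_t^2\psi_{t-u}^2$ for all $1\le u\le t$, then $\E\|S\|^2\le v$.
\item[(ii)] If $\|\E[\eta_t|\G_u]\|\le\alpha_t\psi_{t-u}$ almost surely for all $1\le u\le t$, then $\E e^{\|S\|^2/(24v)}\le2$. In the scalar case, also $\E e^S\le e^{v/2}$.
\end{enumerate}
The same holds conditionally on $\G_0$ when the constants and the norm are $\G_0$-measurable.
\end{lemma}

\begin{lemma}\label{lem:subg}
Fix $s\ge0$. Let the set $\T\subseteq\{s+1,\dots,T\}$, the arms $x_t$ and the reals $\alpha_t$ be $\F_s$-measurable. Suppose that $\Psi\ge1$ and that $\sum_{t\in\T,\,t\ge u}\phi_{t-u}^2\le\Psi$ for all $u>s$. Then
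\[\E_s\exp\Big(\sum_{t\in\T}\alpha_t\big(\ee_t(x_t)-\E_s\ee_t(x_t)\big)\Big)\le\exp\Big(2\ell^2\Psi\sum_{t\in\T}\alpha_t^2\Big)\,.\]
\end{lemma}

\subsection{Confidence sequences for Mixing-LinElim}

Let $n=\lceil T/p\rceil$, and let $k^\star$ be the smallest $k\ge0$ with $4^k\ge\tau_n$. As $1\le\tau_n\le T+1$, we have $k^\star\le\ell$ and $2^{k^\star}\le2\sqrt{\tau_n}$. We will need no guarantee for the layers below $k^\star$.

\begin{prop}\label{prop:conf}
With probability at least $1-\delta$, we have $\|\wh\theta_s^k-\ts\|_{V_s^k}\le\beta_k$ for all $k\ge k^\star$ and all update times $s$.
\end{prop}

\begin{proof}
Let $0=s_0\le s_1\le\dots$ list the update times, followed by copies of $T$. No reward observed during an epoch is used before that epoch ends, and the decision sets are fixed in advance. Hence $s_{i+1}$, and all arms and claims in $(s_i,s_{i+1}]$, are $\F_{s_i}$-measurable. Since $\log_2\det V_T^k\le p\ell$, each layer triggers at most $p\ell$ updates. There are thus at most $(\ell+1)p\ell+p+1\le4p\ell^2$ epochs.

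Fix $k\ge k^\star$. Any $2^k$ consecutive rounds contain at most $2\ell$ elements of $\T_k$, and an epoch has length at most $n$. As $\phi$ is non-increasing, for every $u\ge s_i$,
\begin{equation}\label{eq:sparse}
\sum_{t\in\T_k\cap(s_i,s_{i+1}],\ t\ge u}\phi_{t-u}^2\le2\ell\sum_{0\le j\le n/2^k}\phi_{j2^k}^2\le2\ell\Big(1+\frac{\tau_n}{2^k}\Big)\le4\ell2^k=:\Psi\,.
\end{equation}
For $t\in(s_i,s_{i+1}]$, let $m_t=\E[\ee_t(X_t)|\F_{s_i}]$. With sums running over $t\in\T_k$, $t\le s$,
\[V_s^k(\wh\theta_s^k-\ts)=-\ts+\sum X_tm_t+S_s\,,\qquad S_s=\sum X_t\big(\ee_t(X_t)-m_t\big)\,.\]
In the norm $\|\cdot\|_{(V_s^k)^{-1}}$, the first term is at most $1$. The second is at most $(\sum m_t^2)^{1/2}\le2\ell\sqrt{p\Psi}$, by \eqref{eq:sparse} with $u=s_i$ and the bound on the number of epochs.

For the third term we use the method of mixtures, as in \citet{abbasi2011}, with one step per epoch. Put $\gamma^2=4\ell^2\Psi$. By \eqref{eq:sparse} and Lemma~\ref{lem:subg}, applied on each event $\{s_i=s\}$, the process
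\[\exp\Big(\ip y{S_{s_i}}-\tfrac{\gamma^2}2\|y\|^2_{V_{s_i}^k-\Id}\Big)\]
is a super-martingale in $i$ for every $y\in\real^p$. Its average over $y\sim\mathcal N(0,\gamma^{-2}\Id)$ equals
\[(\det V_{s_i}^k)^{-1/2}\exp\Big(\|S_{s_i}\|^2_{(V_{s_i}^k)^{-1}}\big/(2\gamma^2)\Big)\,.\]
By Ville's inequality, with probability at least $1-\delta/(\ell+1)$ we have $\|S_{s_i}\|_{(V_{s_i}^k)^{-1}}\le\gamma\sqrt\Gamma$ for all $i$. The three terms then sum to at most $5\ell\sqrt{\Psi\Gamma}=\beta_k$. A union bound over $k$ completes the proof.
\end{proof}

\subsection{Prediction error for Mixing-LinDesign}

The radius in Proposition~\ref{prop:conf} involves the product of the dimension and the noise level. The design of Algorithm~\ref{alg:design} separates the two: the matrix $H_t$ controls all arms at once, while the mixing part of the noise enters only with weight $\kappa_t$.

\begin{lemma}\label{lem:design}
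The maximiser $\mu_t$ exists. For every sequence of messages,
\begin{equation}\label{eq:cover}
w_t(x)\,|\ip y{x-x_t^0}|\le\|y\|_{H_t}\qquad\text{for all }x\in\X_t,\ y\in\real^p\,.
\end{equation}
Moreover, $H_t\preceq V_{t-1}$, $\log(\det V_T/\det V_0)\le2p\ell$, and $\sum_{t=1}^T\kappa_t^2\le4p\ell$.
\end{lemma}

We measure errors with a quadratic form. For vectors $\xi=(\xi_0,\dots,\xi_T)$ with partial sums $S_t=\sum_{j\le t}\xi_j$, let
\begin{equation}\label{eq:Q}
Q(\xi)=\sum_{j,t=0}^T\xi_j^\top V_{\max(j,t)}^{-1}\xi_t=\sum_{t=1}^T\|S_{t-1}\|^2_{V_{t-1}^{-1}-V_t^{-1}}+\|S_T\|_{V_T^{-1}}^2\,.
\end{equation}
The two expressions agree by telescoping. The second shows that $\sqrt Q$ is a Euclidean norm, after taking the quotient by its null space. We also use that, for $V\succ0$, $H\succeq0$ and $V'=V+H$,
\begin{equation}\label{eq:matrix}
V'^{-1}HV'^{-1}\preceq V^{-1}-V'^{-1}\,,\qquad V^{-1}HV^{-1}\preceq2(V^{-1}-V'^{-1})\ \text{ if }H\preceq V\,.
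\end{equation}
After conjugating by $V^{1/2}$ and diagonalising, these reduce to $h/(1+h)^2\le h/(1+h)$ for $h\ge0$ and $h\le2h/(1+h)$ for $h\in[0,1]$.

Let $\G_t$ be generated by $\F_t$ and the agent's draws up to round $t$. The design of round $t$ is $\G_{b(t)}$-measurable, and $\E[\ee_t(x)|\G_u]=\E_u\ee_t(x)$.

\begin{prop}\label{prop:energy}
Let $\En=\sum_{t=1}^T\|\wh\theta_{t-1}-\ts\|_{H_t}^2$. Then $\E\,\En\le C\ell^3(p^2/f+p\tau_T)$.
\end{prop}

\begin{proof}
For $h:\X_t\to\real$, define
\[L_th=\kappa_tV_{t-1}^{1/2}\Sigma_t^{-1/2}\sum_x\mu_t(x)\,a_t(x)\,w_t(x)\big(h(x)-h(x_t^0)\big)\,.\]
Under $\mu_t$, the second moment of $\Sigma_t^{-1/2}a_t(x)$ is an orthogonal projection. Since $w_t\le1$, Cauchy--Schwarz gives
\begin{equation}\label{eq:bessel}
\|L_th\|_{V_t^{-1}}^2\le\|L_th\|_{V_{t-1}^{-1}}^2\le\kappa_t^2\sum_x\mu_t(x)\big(h(x)-h(x_t^0)\big)^2\,.
\end{equation}
Write $Y_t(x)=\ip\ts x+\ee_t(x)$. Averaging over $x$ and $\chi$ gives
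\[\E[Z_tY_t\,|\,\G_{t-1}\vee\F_t]=L_tY_t(\cdot)=H_t\ts+L_t\ee_t\,.\]
We have $\wh\theta_t-\ts=V_t^{-1}\sum_{j\le t}\xi_j$, where $\xi_0=-V_0\ts$ and $\xi_t=Z_tY_t-H_t\ts$. Hence $\En\le2Q(\xi)$, by \eqref{eq:Q} and \eqref{eq:matrix}. With $m_t(x)=\E_{b(t)}\ee_t(x)$, split $\xi_t$ for $t\ge1$ into
\[\xi_t^{(1)}=Z_tY_t-L_tY_t(\cdot)\,,\qquad\xi_t^{(2)}=L_t(\ee_t-m_t)\,,\qquad\xi_t^{(3)}=L_tm_t\,,\]
and set $\xi_0^{(i)}=0$. As $\|\xi_0\|^2_{V_0^{-1}}\le4p$, we obtain
\begin{equation}\label{eq:split}
\En\le8\big(4p+Q(\xi^{(1)})+Q(\xi^{(2)})+Q(\xi^{(3)})\big)\,.
\end{equation}

\emph{Sampling noise.} The vector $\xi_t^{(1)}$ is centred given $\G_{t-1}\vee\F_t$, so the cross terms in the first expression of \eqref{eq:Q} have mean zero. Also, $\E[Y_t(x)^2|\G_{b(t)}]\le(1+1)^2+1=5$ for every arm. Therefore
\[\E\,Q(\xi^{(1)})\le\sum_t\E\Big[\frac{2\kappa_t^2}f\sum_x\mu_t(x)\|\Sigma_t^{-1/2}a_t(x)\|_2^2\big(Y_t(x)^2+Y_t(x_t^0)^2\big)\Big]\le\frac{20p}f\,\E\sum_t\kappa_t^2\le\frac{80p^2\ell}f\,.\]

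\emph{Short-range noise.} Fix a block $I$, let $b$ be the value of $b(t)$ on it, and condition on $\G_b$. This fixes the designs in $I$, and hence the restriction of $Q$ to sequences supported on $I$. For $t\in I$, let $\eta_t$ be the sequence with $\xi_t^{(2)}$ in position $t$ and zeros elsewhere, and let $\eta_t=0$ for other $t$. For $b<u\le t$, the variable $\E_u\ee_t(x)$ has conditional mean $m_t(x)$ and conditional variance at most $\phi_{t-u}^2$. When $u=t$, the variance bound comes from sub-Gaussianity. By \eqref{eq:bessel},
\[\E\big[Q(\E[\eta_t|\G_u])\,\big|\,\G_b\big]\le4\kappa_t^2\phi_{t-u}^2\,.\]
Lemma~\ref{lem:dyadic}(i) now gives $\E[Q(\sum_{t\in I}\eta_t)|\G_b]\le4\ell^2\tau_T\sum_{t\in I}\kappa_t^2$. Earlier blocks of the same parity are $\G_b$-measurable, so their cross terms with $I$ have mean zero. Treating odd and even blocks separately, we get
\[\E\,Q(\xi^{(2)})\le8\ell^2\tau_T\,\E\sum_t\kappa_t^2\le32p\ell^3\tau_T\,.\]

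\emph{Long-range noise.} Let $\omega$ consist of the noise history and the random numbers used to draw $x$ and $\chi$, and let $O=(O_1,\dots,O_T)$. Then $Q(\xi^{(3)})=W(O,\omega)$ for a bounded function $W$. In the first block $m_t=0$, and afterwards $t-b(t)>D$. So $|\E_um_t(x)|\le\phi_{\max(t-u,D)}$ for all $u\le t$. For a \emph{fixed} message sequence $o$, all designs are deterministic. By \eqref{eq:bessel}, Lemma~\ref{lem:dyadic}(ii) applies in the norm $\sqrt Q$, with $\alpha_t=2\kappa_t$, $\psi_d=\phi_{\max(d,D)}$ and $v=16p\ell^3\nu_D$. It gives
\begin{equation}\label{eq:fixed}
\E\exp\big(W(o,\omega)/K\big)\le2\quad\text{for every }o\,,\qquad K=384p\ell^3\nu_D=\varsigma^2/8\,.
\end{equation}

Let $P$ be the law of $(O,\omega)$. Let $P'$ be its law when the messages are instead generated as $O_t=H_t^{1/2}\ts+\varsigma g_t$. Under $P'$ the messages are independent of $\omega$, so \eqref{eq:fixed} implies $\E_{P'}e^{W/K}\le2$. Given $\omega$ and $O_1,\dots,O_{t-1}$, the message $O_t$ is Gaussian with covariance $\varsigma^2\Id$ under both laws, and the two means differ by $H_t^{1/2}(\wh\theta_{t-1}-\ts)$. The chain rule yields $\mathrm{KL}(P\|P')=\E\,\En/(2\varsigma^2)$. By the Donsker--Varadhan inequality,
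\[\E\,Q(\xi^{(3)})\le K\big(\log\E_{P'}e^{W/K}+\mathrm{KL}(P\|P')\big)\le K\log2+\tfrac1{16}\,\E\,\En\,.\]

Since $W$ is bounded, \eqref{eq:split} shows that $\E\,\En$ is finite. Inserting the three bounds,
\[\E\,\En\le8\big(4p+80p^2\ell/f+32p\ell^3\tau_T+K\log2\big)+\tfrac12\,\E\,\En\,.\]
We rearrange and use $\nu_D\le2\tau_T$.
\end{proof}

It remains to control the perturbed estimate. Call a block \emph{good} if $V_t\preceq2V_{b(t)}$ at its last round $t$, and call its rounds good as well.

\begin{lemma}\label{lem:centre}
At most $6p\ell D$ rounds are not good. Moreover, $\bar\En=\sum_{t\text{ good}}\|\bar\theta_{b(t)}-\ts\|_{H_t}^2$ satisfies
\[\E\,\bar\En\le12\big(4p+6\,\E\,\En+2p\ell\varsigma^2\big)\,.\]
\end{lemma}

\section{Regret bounds}\label{sec:regret}

We first bound the regret of the two algorithms, and then compare these bounds with a lower bound.

\subsection{Worst-case regret with unknown coefficients}

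\begin{theorem}\label{thm:elim}
Under Assumption~\ref{ass:mix}, with probability at least $1-\delta$, Mixing-LinElim satisfies
\[\Reg(T)\le700\,\ell^{5/2}\Big(\ell+\sqrt{\tau_{\lceil T/p\rceil}}\Big)\sqrt{pT\Big(p\ell+2\log\tfrac{\ell+1}\delta\Big)}\,.\]
\end{theorem}

\begin{proof}
We work on the event of Proposition~\ref{prop:conf}. No layer $k\ge k^\star$ eliminates $X_t^\star$. If $x$ survives such a layer in round $t$, then
\[\ip\ts x+2\beta_k|x|_k\ge\ip{\wh\theta_s^k}x+\beta_k|x|_k\ge\ip{\wh\theta_s^k}{X_t^\star}-\beta_k|X_t^\star|_k\ge\ip\ts{X_t^\star}-2\beta_k|X_t^\star|_k\,.\]
Lower layers only shrink $A$. So $R_t\le4\beta_ku_t^k$ whenever round $t$ reaches a layer $k\ge k^\star$.

Within an epoch $\det V_{t-1}^k\le2\det V_s^k$, which implies $V_{t-1}^k\preceq2V_s^k$. Since $h\le2\log(1+h)$ on $[0,1]$,
\[\sum_{t\in\T_k}(u_t^k)^2\le2\sum_{t\in\T_k}\|X_t\|^2_{(V_{t-1}^k)^{-1}}\le4\log\det V_T^k\le4p\ell\,.\]
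Also, $|\T_k|\le\ell2^{\ell-k}\le2\ell T2^{-k}$. Hence $\sum_{t\in\T_k}u_t^k\le U_k:=\ell\sqrt{8pT2^{-k}}$. Note that $U_k\ge1$, and that $G:=\beta_kU_k=10\sqrt{8\ell^5p\Gamma T}$ does not depend on $k$. The rounds claimed by layers $k\ge k^\star$ therefore cost at most $4(\ell+1)G$.

Every other round $t$ reached layer $k^\star$ and was not claimed by it. So either $u_t^{k^\star}\le2^{-\ell}$, or $u_t^{k^\star}\le2u_j^{k^\star}$ for some $j\in\T_{k^\star}$ in the same $k^\star$-window. These widths sum to at most $1+2^{k^\star+1}U_{k^\star}\le3\cdot2^{k^\star}U_{k^\star}$. The corresponding rounds cost at most $12\cdot2^{k^\star}G\le24\sqrt{\tau_{\lceil T/p\rceil}}\,G$. We add the two contributions and use $240\sqrt8<700$.
\end{proof}

This proves \eqref{eq:new}. The comparison with \eqref{eq:old} follows from $\tau_n\le d+n\phi_d^2$, which holds for every $d\ge1$. The proof uses neither the centring of the noise nor the triviality of $\F_0$. We may thus restart the algorithm with horizons $2^j$ and confidence levels $\delta/((j+1)(j+2))$, for $j\ge0$, to obtain \eqref{eq:new} for all $T$ simultaneously. The resulting algorithm knows neither the horizon nor the decay of the coefficients.

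\subsection{Sharper dependence on the dimension}

\begin{theorem}\label{thm:design}
Under Assumption~\ref{ass:mix}, for every $D\in\{1,\dots,T\}$, Mixing-LinDesign satisfies
\[\E\,\Reg(T)\le C\ell^2\Big(\sqrt{p\tau_TT}+p\,\nu_D^{1/6}\sqrt T+pD\Big)\,.\]
\end{theorem}

\begin{proof}
Fix a round, drop its index, and write $\wh\theta=\wh\theta_{t-1}$ and $\bar\theta=\bar\theta_{b(t)}$. Let $z=\|\wh\theta-\ts\|_H$ and $\bar z=\|\bar\theta-\ts\|_H$. If $x$ maximises $\ip\theta\cdot$ for some $\theta$, then \eqref{eq:cover} gives
\[\rho\big(w(x)^{-2}-1\big)=\ip{\bar\theta}{x^0-x}\le\ip{\theta-\bar\theta}{x-x^0}\le\|\theta-\bar\theta\|_H/w(x)\,.\]
As $w\le1$, this implies $1/w(x)\le1+\|\theta-\bar\theta\|_H/\rho$. Applying this to $X^\star$ and $\wh x$, and using \eqref{eq:cover} again,
\begin{align*}
\ip\ts{X^\star-\wh x}&\le\ip{\ts-\wh\theta}{X^\star-\wh x}\le z\big(2+(2\bar z+z)/\rho\big)\,,\\
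\ip\ts{X^\star-x^0}&\le\ip{\ts-\bar\theta}{X^\star-x^0}\le\bar z(1+\bar z/\rho)\,.
\end{align*}
For every $x$ we also have $w(x)^2\ip\ts{x^0-x}\le\rho+\bar z$. Given $\G_{t-1}$, the event $\chi\ne0$ therefore contributes at most
\[f\bar z(1+\bar z/\rho)+\tfrac f2(\rho+\bar z)\le2f(\rho+\bar z^2/\rho)\]
to the expected regret of the round.

Whether round $t$ is good is determined by $\G_{b(t)}$, and every round costs at most $2$. Put $E_1=\E\,\En$ and $E_2=\E\,\bar\En$. Summing over rounds and applying Cauchy--Schwarz,
\[\E\,\Reg(T)\le12p\ell D+2\sqrt{TE_1}+\frac{2\sqrt{E_1E_2}+E_1}\rho+2f\Big(T\rho+\frac{E_2}\rho\Big)\,.\]
Since $1/f\le\nu_D$, Proposition~\ref{prop:energy} and Lemma~\ref{lem:centre} give $E_1,E_2\le CT\rho^2$. The regret is thus at most
\[C\big(p\ell D+\sqrt{TE_1}+fT\rho\big)\le C\ell^2\Big(pD+\sqrt{p\tau_TT}+p\sqrt T\big(f^{-1/2}+f\sqrt{\nu_D}\big)\Big)\,.\]
Finally, $f^{-1/2}=f\sqrt{\nu_D}=\nu_D^{1/6}$.
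\end{proof}

The map $L_t$ annihilates constants. The theorem therefore still holds if an arbitrary $\F_t$-measurable term in $[-1,1]$, shared by all arms, is added to the rewards: only the second-moment bound $5$ changes, to $10$. In this sense the algorithm retains the cancellation property of \citet{krishnamurthy2018}.

\subsection{Lower bounds and minimax rates}

The next result, proved in the appendix, shows that the dependence on $\tau_T$ is necessary for every sequence of coefficients.

\begin{theorem}\label{thm:lower}
Fix $\phi$ and let $T\ge p^2\tau_T$. For every algorithm there is an instance satisfying Assumption~\ref{ass:mix} on which
\[\E\,\Reg(T)\ge c\Big(p\sqrt T+\frac{\sqrt{p\tau_TT}}\ell\Big)\,.\]
The first term requires only $T\ge p^2$. If the algorithm is deterministic, the noise can be taken common, with the same marginal law in every round.
\end{theorem}

In the setting of \citet{abeles2025}, Theorem~\ref{thm:elim} is thus optimal in $T$ and $\phi$ up to logarithms. It is also optimal in $p$ whenever $\tau_T$ is polylogarithmic. For arm-dependent noise, let $R^\star$ be the minimax expected regret over all algorithms and all instances satisfying Assumption~\ref{ass:mix} with given $p$, $T$ and $\phi$.

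\begin{corollary}[General coefficients]\label{cor:general}
If $T\ge p^2\tau_T$, then
\[c\,\ell^{-1}\sqrt{p(p+\tau_T)T}\le R^\star\le C\ell^2p^{1/6}\sqrt{p(p+\tau_T)T}\,.\]
The factor $p^{1/6}$ can be removed if $\tau_T\ge p^{3/2}$, or if $\sum_{\sqrt T/2\le d\le T}\phi_d^2\le1$.
\end{corollary}

\begin{proof}
Take $D=\lceil\sqrt T\rceil$ in Theorem~\ref{thm:design}. We have $\nu_D\le2\tau_T$ and $p^{1/3}\tau_T^{1/6}\le\sqrt{p+\tau_T}$, which gives the general bound. If $\tau_T\ge p^{3/2}$, then $p\tau_T^{1/6}\le\sqrt{p\tau_T}$. Under the last condition, $D\phi_D^2\le2$ and hence $\nu_D\le4$.
\end{proof}

\begin{corollary}[Algebraic mixing]\label{cor:algebraic}
Let $\phi_d=\min(1,C_0d^{-r})$ with $C_0,r>0$. With constants, including $C_1$, that depend only on $C_0$ and $r$,
\[R^\star=\begin{cases}\widetilde\Theta\big(p\sqrt T\big)&\text{if }r\ge1/2\text{ and }T\ge p^2\,,\\[2pt]
\widetilde\Theta\big(\sqrt p\,T^{1-r}\big)&\text{if }r<1/2\text{ and }T\ge C_1p^{\max\{1/r,\,3/(2-4r)\}}\,.\end{cases}\]
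Without knowing $C_0$ or $r$, Mixing-LinElim has regret $\tO(p\sqrt T)$ in the first case and $\tO(p^{1/2+r}T^{1-r})$ in the second.
\end{corollary}

\begin{proof}
The order of $\tau_n$ is $1$, $\log n$ or $n^{1-2r}$ when $r>1/2$, $r=1/2$ or $r<1/2$, respectively. In the last case the condition on $T$ ensures that $T\ge p^2\tau_T$ and $\tau_T\ge p^{3/2}$. Now apply Theorems~\ref{thm:elim}--\ref{thm:lower} and Corollary~\ref{cor:general}.
\end{proof}

We end by showing that Theorem~\ref{thm:elim} cannot be extended to adaptively chosen decision sets.

\begin{prop}\label{prop:adaptive}
Suppose that $\X_t$ may depend on the past rewards. For every deterministic algorithm there is an instance with $p=1$, common noise, $\phi_1=1/2$ and $\phi_2=0$, on which $\E\,\Reg(T)\ge(T-1)/4$.
\end{prop}

\begin{proof}
Let $\eta_t$ be independent and uniform on $\{\pm1/2\}$, and set $\ee_t=\eta_t-\ts X_t$, so that $Y_t=\eta_t$. Take $\X_1=\{0\}$. For $t\ge2$, let $\X_t=\{\pm1\}$ if $\eta_{t-1}>0$. Otherwise let $\X_t=\{-x\}$, where $x$ is the arm that would have been played had $\eta_{t-1}$ been positive. Then $X_t$ is a function of $\eta_1,\dots,\eta_{t-1}$ that is odd in $\eta_{t-1}$. For $\ts=\pm1/2$ this gives $|\ee_t|\le1$, $|\E_{t-1}\ee_t|\le1/2$ and $\E_{t-2}\ee_t=0$, so Assumption~\ref{ass:mix} holds. The arms played do not depend on $\ts$. Whenever $\X_t=\{\pm1\}$, one of the two values of $\ts$ incurs regret $1$. Averaging over these values proves the claim.
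\end{proof}

\section{Conclusion}

Up to logarithms, the dependence of the regret on the mixing coefficients is captured by the sum of their squares, and this dependence can be attained without knowing them. Three questions remain.

First, our bounds do not match in the dimension in every regime. When $\tau_T<p^{3/2}$ and substantial dependence remains at lags beyond $\sqrt T$, they may differ by up to $p^{1/6}$, and we do not know which one is tight.

Second, Mixing-LinDesign is randomised, needs an upper bound on the coefficients, and is analysed only in expectation. Mixing-LinElim has none of these drawbacks, but it loses a factor $p^r$ when $r<1/2$ and carries higher powers of $\log T$ than Mixing-LinUCB. It is open whether a single algorithm can combine the two guarantees.

Third, Proposition~\ref{prop:adaptive} concerns deterministic agents only. We have not determined what a randomised agent can achieve when the decision sets are adaptive and the noise depends on the arm.

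\newpage
\appendix
\section{Technical appendices}

\subsection{Proof of Lemma~\ref{lem:dyadic}}

Let $t_{(j)}=2^j\lfloor t/2^j\rfloor$, so that $t_{(0)}=t$ and $t_{(\ell)}=0$. By telescoping, $S=\sum_{j=0}^{\ell-1}M_j$, where
\[M_j=\sum_{t=1}^n\big(\E[\eta_t|\G_{t_{(j)}}]-\E[\eta_t|\G_{t_{(j+1)}}]\big)\,.\]
A summand vanishes unless $u=t_{(j)}$ is an odd multiple of $2^j$, in which case $t_{(j+1)}=u-2^j$. Summing over these odd multiples $u\le n$,
\[M_j=\sum_u\big(U_u-\E[U_u|\G_{u-2^j}]\big)\,,\qquad U_u=\sum_{u\le t<u+2^j,\ t\le n}\E[\eta_t|\G_u]\,.\]
This is a sum of martingale differences. Let $q_u=\sum_{u\le t<u+2^j,\,t\le n}\alpha_t\psi_{t-u}$. The intervals $[u,u+2^j)$ are disjoint, so Cauchy--Schwarz gives $\sum_uq_u^2\le v/\ell^2$.

In case (i), Minkowski's inequality gives $\E\|U_u\|^2\le q_u^2$. By orthogonality $\E\|M_j\|^2\le v/\ell^2$, and a second use of Minkowski's inequality proves the claim.

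In case (ii), $\|U_u\|\le q_u$ almost surely. We use Theorem~3.5 of \citet{pinelis1994}: a Hilbert-space martingale $M$ started at zero, with increments bounded in norm by constants $h_i$, satisfies $\mathbb P(\|M\|\ge y)\le2\exp(-y^2/(2\sum_ih_i^2))$. Thus $\mathbb P(\|\ell M_j\|\ge y)\le2e^{-y^2/(8v)}$, and
\[\E e^{\|\ell M_j\|^2/(24v)}\le1+\int_0^\infty2e^ye^{-3y}\,\mathrm dy=2\,.\]
In the scalar case $U_u\in[-q_u,q_u]$, so Hoeffding's lemma gives $\E e^{\ell M_j}\le e^{v/2}$. Since $S$ is the average of the variables $\ell M_j$, both claims follow by convexity. Every step remains valid conditionally on $\G_0$.

\subsection{Proof of Lemma~\ref{lem:subg}}

Write $\ee_t$ for $\ee_t(x_t)$, and set $\alpha_t=0$ outside $\T$. The sum in the exponent is $M+M'$, where
\[M=\sum_t\alpha_t(\ee_t-\E_{t-1}\ee_t)\,,\qquad M'=\sum_t\alpha_t(\E_{t-1}\ee_t-\E_s\ee_t)\,.\]
Successive conditioning gives $\E_se^{2M}\le\exp(2\sum_t\alpha_t^2)$. The variables $\eta_t=2\alpha_t\E_{t-1}\ee_t$ satisfy $|\E_u\eta_t|\le2|\alpha_t|\phi_{t-u}$ for $s<u\le t$, where the case $u=t$ uses $\phi_1\le\phi_0$. Lemma~\ref{lem:dyadic}(ii) gives $\E_se^{2M'}\le\exp(2\ell^2\Psi\sum_t\alpha_t^2)$. By Cauchy--Schwarz, $\E_se^{M+M'}\le\exp((1+\ell^2\Psi)\sum_t\alpha_t^2)$, and $\ell^2\Psi\ge1$.

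\subsection{Proof of Lemma~\ref{lem:design}}

The first part is a case of the equivalence theorem of \citet{kiefer1974}; we include the argument. The feasible matrices $\Sigma$ form the convex hull of the compact set $\{a_t(x)a_t(x)^\top:x\in\X_t\}$. This hull is compact, so a finitely supported maximiser exists. If all $a_t(x)$ vanish, \eqref{eq:cover} is trivial. Otherwise, we work in their span and drop the index $t$.

Some feasible $\Sigma'$ satisfies $\Sigma'\succeq\gamma\,\Id$ with $\gamma>0$. If the maximiser $\Sigma$ were singular, then for small $h>0$,
\[\tr\big((1-h)\Sigma+h\Sigma'\big)^{1/2}\ge\sqrt{1-h}\,\kappa+\sqrt{h\gamma}>\kappa\,,\]
which is impossible. So $\Sigma$ is invertible. The derivative of the objective in the direction $a(x)a(x)^\top-\Sigma$ is $\frac12(a(x)^\top\Sigma^{-1/2}a(x)-\kappa)$, and it must be non-positive. Hence $a(x)a(x)^\top\preceq\kappa\Sigma^{1/2}$. Conjugating by $V_{t-1}^{1/2}$ gives \eqref{eq:cover}.

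Since $V_{t-1}\succeq4p\,\Id$ and $\|x-x_t^0\|_2\le2$, we have
\[\tr(V_{t-1}^{-1}H_t)=\kappa_t^2\le p\tr\Sigma_t\le1\,,\]
so $H_t\preceq V_{t-1}$. Next, $\kappa_t\Sigma_t^{1/2}\preceq\frac1{2T}\Id+\frac T2\Sigma_t$ and $V_{t-1}^{1/2}\Sigma_tV_{t-1}^{1/2}\preceq4\,\Id$. It follows that $V_t\preceq(1+\frac1{2T})V_{t-1}+2T\,\Id$, and so
\[V_T\preceq e^{1/2}(4p+2T^2)\,\Id\preceq3T^2V_0\,.\]
As $\log(3T^2)\le2\ell$, this proves the determinant bound. Finally,
\[\kappa_t^2\le2\log\big(1+\tr(V_{t-1}^{-1}H_t)\big)\le2\log\frac{\det V_t}{\det V_{t-1}}\,,\]
and summing over $t$ gives the last claim.

\subsection{Proof of Lemma~\ref{lem:centre}}

Fix a parity. Let $t_1<t_2<\dots$ be the last rounds of the blocks of that parity, and let $t_0=0$. On the $j$th of these blocks, $b(t)=t_{j-1}$. Put $I_j=(t_{j-1},t_j]$, $\bar V_j=V_{t_j}$ and $\bar H_j=\bar V_j-\bar V_{j-1}$. If the $j$th block is not good, then $\det\bar V_j>2\det\bar V_{j-1}$. By Lemma~\ref{lem:design}, this happens at most $2p\ell/\log2\le3p\ell$ times for each parity, which proves the first claim.

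Let $\bar Q$ be the form \eqref{eq:Q} built from the matrices $\bar V_j$. We have
\[\bar V_j(\bar\theta_{t_j}-\ts)=-V_0\ts+\sum_{i=1}^j(\zeta_i+\zeta_i')\,,\qquad\zeta_i=\sum_{t\in I_i}H_t(\wh\theta_{t-1}-\ts)\,,\qquad\zeta_i'=\varsigma\sum_{t\in I_i}H_t^{1/2}g_t\,.\]
Set $\zeta_0=\zeta_0'=0$. On a good block $\bar H_j\preceq\bar V_{j-1}$. By \eqref{eq:matrix}, the contribution of this parity to $\bar\En$ is at most
\[\sum_{j\text{ good}}\|\bar\theta_{t_{j-1}}-\ts\|_{\bar H_j}^2\le6\big(4p+\bar Q(\zeta)+\bar Q(\zeta')\big)\,.\]

The designs in $I_j$ are $\G_{t_{j-1}}$-measurable. Given this $\sigma$-field, $\zeta_j'$ has law $\mathcal N(0,\varsigma^2\bar H_j)$. Therefore
\[\E\,\bar Q(\zeta')=\varsigma^2\,\E\sum_j\tr(\bar V_j^{-1}\bar H_j)\le\varsigma^2\,\E\log\frac{\det V_T}{\det V_0}\le2p\ell\varsigma^2\,.\]

For the remaining term, let $\En_j=\sum_{t\in I_j}\|\wh\theta_{t-1}-\ts\|_{H_t}^2$ and $S_j=\sum_{i\le j}\zeta_i$. Cauchy--Schwarz gives $\ip y{\zeta_j}\le\|y\|_{\bar H_j}\sqrt{\En_j}$ for all $y$. In particular, $\|\zeta_j\|^2_{\bar V_j^{-1}}\le\En_j$. By \eqref{eq:Q} and the first inequality in \eqref{eq:matrix}, $\sum_j\|\bar V_j^{-1}S_{j-1}\|_{\bar H_j}^2\le\bar Q(\zeta)$. Hence
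\[\bar Q(\zeta)=\sum_j\Big(2\ip{\bar V_j^{-1}S_{j-1}}{\zeta_j}+\|\zeta_j\|^2_{\bar V_j^{-1}}\Big)\le2\sqrt{\bar Q(\zeta)\,\En}+\En\,.\]
This gives $\bar Q(\zeta)\le(1+\sqrt2)^2\En\le6\En$. Adding the two parities completes the proof.

\subsection{Proof of Theorem~\ref{thm:lower}}

For the first term we use Theorem~24.2 of \citet{lattimore2020}. It states that on the unit ball, with i.i.d.\ standard Gaussian noise and $p\le2T$, every algorithm has expected regret at least $p\sqrt T/(16\sqrt3)$ for some parameter of squared norm $p^2/(48T)$. This instance is admissible when $T\ge p^2$.

For the second term, let $d\in\{1,\dots,T\}$ maximise $d\phi_d^2$. Then
\begin{equation}\label{eq:dchoice}
\frac{\tau_T-1}{1+\log T}\le d\phi_d^2\le\tau_T\le\frac T{p^2}\,.
\end{equation}
Put $\gamma=\phi_d/2$. Given the Gaussian instance, it suffices to assume $\gamma>0$ and to construct an instance with regret at least $c\gamma\sqrt{pdT/\ell}$.

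Split time into periods of length $d$. Each period has a sign $\zeta$, which enters the filtration in its first round. Given $\ts$, these signs are independent. In each construction below, the noise is bounded by $\gamma$ and is centred given the signs of the earlier periods. Its conditional mean is then zero at lags of at least $d$, and at most $\gamma\le\phi_j$ at lags $j<d$. With Hoeffding's lemma, this verifies Assumption~\ref{ass:mix}. Unused rounds have $\X_t=\{0\}$ and no noise. We draw $\ts$ from a prior and bound the average regret, conditioning on the agent's random draws.

\paragraph{Case $pd\le T$.}
Let $n=\lfloor T/(pd)\rfloor$, $\alpha=1/(2\sqrt n)$ and $h=\gamma/2$. Take $\ts_i=h\alpha s_i$, with independent uniform signs $s_i$. By \eqref{eq:dchoice}, $\|\ts\|_2^2\le p^2dh^2/(2T)\le1$. There are $p$ stages of $n$ periods each. In stage $i$ the arms are the $i$th basis vector and its negative, which we identify with $\pm1$. The signs of the periods in this stage have mean $\alpha s_i$.

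For arm-dependent noise, let the reward of arm $x$ be $h\zeta x$. The noise $(h\zeta-\ts_i)x$ is centred and bounded by $\gamma$.

For a deterministic agent and common noise, we define two possible histories of the period, one for each value of $\zeta$, recursively in $t$. Let $X_t^\pm$ be the arm played after the rewards of the earlier periods and the rewards $Y_j^\pm$, $j<t$, of the current one. Set
\[Y_t^\pm=h\Big(\pm\frac{X_t^++X_t^-}2+\alpha^2\,\frac{X_t^+-X_t^-}2\Big)\,,\qquad\ee_t=Y_t^\zeta-\ts_iX_t^\zeta\,.\]
By induction, the agent facing this noise plays $X_t^\zeta$ and observes $Y_t^\zeta$. Since $|Y_t^\pm|\le h$, we have $|\ee_t|\le\gamma$. Given the earlier periods, both $Y_t^\zeta$ and $\ts_iX_t^\zeta$ have mean
\[h\alpha s_i\,\frac{X_t^++X_t^-}2+h\alpha^2\,\frac{X_t^+-X_t^-}2\,,\]
so the noise is centred.

In both versions, the rewards are functions of the period signs alone. Up to the end of stage $i$, only $n$ of these signs depend on $s_i$. The divergence between their laws for $s_i=1$ and $s_i=-1$ is $n\alpha\log\frac{1+\alpha}{1-\alpha}\le2.2\,n\alpha^2=0.55$. By Pinsker's inequality, in each round of the stage $X_t\ne s_i$ with probability at least $1/5$. The average regret is at least
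\[pnd\cdot\frac{2h\alpha}5=\frac{pdh\sqrt n}5\ge\frac h5\sqrt{pdT/2}\,.\]

\paragraph{Case $pd>T$.}
Here we hide the parameter among nearly orthogonal arms, as in the lower bounds for misspecified models of \citet{du2020} and \citet{lsw2020}. Let $m=\lfloor T/d\rfloor<p$, $k=\lfloor p/m\rfloor$ and $h=\gamma/\sqrt{2\log(4d)}$. Give each of the $m$ periods its own group of $k$ coordinates, and let its decision set be $\{\pm k^{-1/2}\}^k$ on that group. These $mk$ coordinates of $\ts$ are independent and uniform on $\{\pm h\}$, and the others are zero. By \eqref{eq:dchoice}, $\|\ts\|_2^2\le p\gamma^2\le T/(pd)<1$. The best reward in each period is $h\sqrt k$.

Let the signs $\zeta$ be uniform, and let $[y]_\gamma$ denote $y$ clipped to $[-\gamma,\gamma]$. Let $X_t^0$ be the arms that the agent would play in a period if all rewards in that period were zero. These arms are independent of the period's coordinates of $\ts$. Define
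\[\ee_t(x)=\zeta\,[\ip\ts x]_\gamma\qquad\text{or}\qquad\ee_t=\zeta\,[\ip\ts{X_t^0}]_\gamma\,,\]
in the arm-dependent and common versions, respectively. Both are centred and bounded by $\gamma$.

Let $\mathcal A$ be the event that $|\ip\ts{X_t^0}|\le\gamma$ throughout the period. Hoeffding's inequality gives $\mathbb P(\mathcal A)\ge1-2de^{-\gamma^2/(2h^2)}=1/2$. On $\mathcal A\cap\{\zeta=-1\}$, all rewards of the period are zero and the agent plays $X_t^0$. The event $\mathcal A$ is invariant under negating the period's coordinates of $\ts$, so $\E[\ip\ts{X_t^0}\mathbf 1_{\mathcal A}]=0$. Each period thus has average regret at least $dh\sqrt k/4$. Since $md\ge T/2$ and $mk\ge p/2$, the total is at least $h\sqrt{pdT}/8$.

\paragraph{Equal marginals.}
Finally, we modify the common noise so that its marginal law is the same in every round. Let $\eta_t$ be independent and uniform on $[-1/2,1/2]$. For fixed $(\eta_t)$, adding $\eta_t$ to the rewards before passing them to the agent defines another deterministic algorithm, to which we apply the construction above. The prior and the decision sets do not depend on the algorithm, and the resulting $\ee_t$ involves only $\eta_j$ with $j<t$. So $\ee_t+\eta_t$ satisfies Assumption~\ref{ass:mix}, forces the same average regret on the original agent, and for each $\ts$ has a density $q_t\le1$ supported on $[-1,1]$.

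Now toss a fair coin, included in $\F_1$. On heads use this noise. On tails use independent variables with densities $1-q_t$ on $[-1,1]$, which are centred. The resulting noise satisfies Assumption~\ref{ass:mix} and is uniform on $[-1,1]$ in every round, while the lower bound is only halved.

\end{document}
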